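# Non-Bayesian Social Learning Can Succeed with $k$ States and Fail with $k+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molavi, Tahbaz-Salehi, and Jadbabaie (2018) show that unanimous, weakly separable learning rules aggregate information on every finite state space if their logarithmic curvatures lie in $[-1,1]$. This paper shows that immediately outside this interval, learning can depend on the exact number of states. For every $k\ge2$, $n\ge7$, and $\varepsilon>0$, we construct time-invariant, unanimous, weakly separable rules on the complete network of $n$ agents such that only one agent exceeds the curvature bound, and by at most $\varepsilon$. With at most $k$ states, all agents learn the truth almost surely under every collectively informative structure of finite, full-support, conditionally independent signals. With $k+1$ or more states, there is an open set of such structures under which, with positive probability, all beliefs on the true state converge to zero. Hence no condition on the rules alone characterizes learning for two different numbers of states.

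KEYWORDS: Social networks, non-Bayesian learning, weak separability, logarithmic curvature.

## 1. INTRODUCTION

A RULE OF THUMB for combining opinions is meant to be used on many questions, some with two possible answers and some with hundreds. The weakly separable rules of Molavi, Tahbaz-Salehi, and Jadbabaie (2018), henceforth MTJ, have this portability. An agent applies one function to the probabilities that her neighbors assign to a state, repeats this for every state, and normalizes. MTJ prove that unanimous rules of this form lead to learning if their logarithmic curvatures lie in $[-1,1]$. They also show that learning can fail outside this interval, and they explain the failure in an environment with two states.

One might hope to complete this result to a necessary and sufficient condition that likewise makes no reference to the state space. When everyone is nearly certain of one state, the beliefs on its rivals evolve separately to first order, which suggests that binary questions contain all the difficulty. If two states are not enough, three might be, as they are for MTJ's representation theorems.

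In this paper, we show that no finite number of states is enough. For every $k\ge2$, we construct a society that learns in every environment with at most $k$ states but can rule out the truth when there are $k+1$. Seven agents suffice for every $k$, and everyone observes everyone else. All agents but one satisfy MTJ's curvature condition, and the remaining agent exceeds it by an arbitrarily small amount. By MTJ's theorem, this excess cannot be removed.

The construction exploits normalization, the one step at which a weakly separable rule lets states interact. Two agents react in opposite ways when others disagree about a state in a particular pattern: one marks the state up and the other marks it down. The markup is slightly larger than the markdown. A third agent discounts states on which these two differ, and her discount ordinarily outweighs the net markup. If nearly all probability lies on states with the special pattern, however, normalization erases the difference between the two agents. The discount then disappears while the net markup remains. We choose the pattern so that this situation can be sustained only by $k$ or more false states.

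Most of the work lies in the positive half of the result, since it must cover all signal structures. These include structures in which rare signals imitate the special pattern, and structures in which the two agents' own signals obscure their difference.

Our paper belongs to the literature on non-Bayesian learning from repeated signals. Learning on arbitrary finite state spaces has been established for linear rules (Jadbabaie et al. (2012)), log-linear rules (Nedić, Olshevsky, and Uribe (2017), Lalitha, Javidi, and Sarwate (2018)), and a minimum rule (Mitra, Richards, and Sundaram (2021)). The closest recent work is by Oukaci, Rodríguez Farrés, and Cerquides (2026), who extend MTJ's theorem to heterogeneous, time-varying rules under the same curvature bound. None of these guarantees depends on the number of states. We know of no earlier example of unanimous, weakly separable rules that always learn with two states but not with three.

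The state space is known to matter in other models. Kartik et al. (2024) show that going beyond two states changes the relevant conditions on signals and preferences in Bayesian observational learning. Frick, Iijima, and Ishii (2020) show that a rich state space makes social learning fragile to small misperceptions of others' preferences. In our example, by contrast, agents interpret their signals correctly and report their beliefs in full, and the breakdown occurs at a prescribed finite number of states.

Section 2 presents the model, Section 3 states the result, and Section 4 constructs the rules. Proofs are in the Appendix.

## 2. SETUP

We use MTJ's model. There are $n$ agents. An *environment* consists of a finite state space $\Theta$, a finite signal space $S$, and a full-support distribution $\ell_i^q$ on $S$ for each agent $i$ and state $q$. We always require signals to be *collectively informative*: for any states $q\ne q'$, some agent $i$ has $\ell_i^q\neq\ell_i^{q'}$. Given the realized state $\theta$, the signals $\omega_{it}\sim\ell_i^\theta$ are independent across agents and periods.

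### 2.1. *Social Learning Rules*

Initial beliefs $\mu_{i0}$ are uniform. Let $\mu_t(q)$ be the vector of the agents' beliefs on state $q$ at time $t$. Agent $i$ forms an interim belief $\zeta_{it}$ and then applies Bayes' rule:

$$
\zeta_{it}(q)=\frac{\psi_i(\mu_t(q))}{\sum_{q'}\psi_i(\mu_t(q'))},\qquad
\mu_{i,t+1}(q)=\frac{\zeta_{it}(q)\,\ell_i^q(\omega_{i,t+1})}{m_{it}(\omega_{i,t+1})}.
$$

Here $m_{it}=\sum_q\zeta_{it}(q)\ell_i^q$ is her forecast of her next signal.

A *society* is a strongly connected network together with smooth functions $\psi_i:(0,\infty)^n\to(0,\infty)$ that are homogeneous of degree one. Each $\psi_i$ is strictly increasing in the reports of $i$ and her neighbors and independent of all other reports. In MTJ's terminology, the rules are time-invariant, weakly separable, and unanimous. Linear $\psi_i$ give the DeGroot rule. The *logarithmic curvature* of $\psi_i$, for two distinct agents $j$ and $l$ whose reports enter it, is

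$$
\kappa_i^{(jl)}(x)=-\frac{\partial^2\log\psi_i}{\partial\log x_j\,\partial\log x_l}\Big/\left(\frac{\partial\log\psi_i}{\partial\log x_j}\,\frac{\partial\log\psi_i}{\partial\log x_l}\right).
$$

### 2.2. *Capacity*

The same society can be placed in any environment. It *learns* in an environment if, for every realized state $\theta$ and every agent $i$, $\mu_{it}(\theta)\to1$ almost surely.

DEFINITION 1: The *capacity* of a society is the supremum of the integers $k$ such that it learns in every environment with at most $k$ states.

Theorem 7(a) of MTJ states that a society whose curvatures lie everywhere in $[-1,1]$ has infinite capacity. A society that fails in some two-state environment has capacity one.

## 3. INFORMATION AGGREGATION AND THE NUMBER OF STATES

Our main result is that every intermediate capacity occurs.

THEOREM 1: *Let $k\ge2$, $n\ge7$, and $\varepsilon>0$. There is a society on the complete network of $n$ agents, in which $n-3$ agents use DeGroot rules, two others have curvatures in $[-1,1]$, and the last has curvatures in $[0,1+\varepsilon]$, with the following properties.*

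(a) *The society learns in every environment with $|\Theta|\le k$.*

(b) *Whenever $|\Theta|\ge k+1$, there are a state $\theta$ and a nonempty open set of collectively informative signal structures, with $|S|=k+1$, under which the following event has positive probability conditional on $\theta$: every agent's belief on $\theta$ converges to zero exponentially fast. This conditional probability is also at least $1-C/|\Theta|$, where $C$ depends only on the society.*

Part (a) allows any agent to be informed and signals to be arbitrarily weak or strong. Part (b) shows that the failure survives small changes in the signal structure, and that it can be made nearly certain, conditional on $\theta$, by taking many states. The following consequence is immediate.

COROLLARY 1: *Fix $n\ge7$ and $\varepsilon>0$. Among societies on the complete network with curvatures in $[-1,1+\varepsilon]$, let $\mathcal L_k$ be the set of those that learn in every environment with exactly $k$ states. Then $\mathcal L_2\cap\dots\cap\mathcal L_k\not\subseteq\mathcal L_{k'}$ whenever $2\le k<k'$.*

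For $\varepsilon=0$, all these sets coincide by MTJ's theorem. For every $\varepsilon>0$, they are pairwise distinct. An exact characterization of learning that reaches beyond curvature one must therefore depend on $|\Theta|$. Nor can the upper bound on curvature be relaxed by adding the hypothesis that the society learns on all questions up to some given size.

The theorem also shows that a false hypothesis can do harm merely by being entertained. In the environments of part (b) with $k+1$ states, deleting any one false state restores almost sure learning.

The rules are designed for the purpose, and with exactly $k+1$ states the probability of failure may be very small. We do not determine which capacities are possible with fewer than seven agents, with a common rule, or within MTJ's family of CES rules.

## 4. CONSTRUCTION

The society consists of an *archivist* $a$, an *editor* $e$, two *analysts* $+$ and $-$, and $n-4$ *readers*. Three of the readers, labeled $0,1,2$, are *scouts*. Information mainly travels from the archivist to the scouts, then to the analysts, then to the editor, and back to the archivist.

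### 4.1. *Patterns of Disagreement*

The *pattern* of a state $q$ is the vector $x(q)=(\mu_0(q),\mu_1(q),\mu_2(q))$ of the scouts' current beliefs on it. Let $A(x)=(x_0+x_1+x_2)/3$, and set

$$
\alpha_1=\frac1{4k},\qquad\alpha_2=\frac1{2k},\qquad\beta_j=k-(k-1)\alpha_j\quad(j=1,2).
$$

We call the four points of $\{1\}\times\{\alpha_1,\beta_1\}\times\{\alpha_2,\beta_2\}$ the *targets*. Each has three distinct coordinates. Also, $k-\frac14<\beta_1<k$ and $k-\frac12<\beta_2<k$.

LEMMA 1: *There is a smooth function $B\ge0$ on $[0,\infty)^3\setminus\{0\}$, homogeneous of degree one and with nonpositive cross-partial derivatives, that vanishes near $\mathbf 1=(1,1,1)$ and equals $A$ at each target.*

Measure distances between positive vectors by $d(x,y)=\max_{j,l}\log(x_jy_l/x_ly_j)$, which ignores scale. Let $F$ be the set of positive vectors at distance less than $\tau$ from $\mathbf 1$. Let $T$ be the set of those at distance less than $\tau$ from some target, and let $U$ contain all other positive vectors. Fix $\tau>0$ so small that:

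- **(G1)** Any two coordinates of a point of $F$ have ratio less than 2. Changing at most one coordinate of a point of $T$ never produces a point of $F$.
- **(G2)** No point of $T$ has $x_1/x_0\in[\frac1{2k},\,k-\frac12]$.
- **(G3)** $B=0$ on $F$, and $B\ge\frac34A$ on $T$.

The second part of (G1) can be met because changing one coordinate preserves the ratio of the other two, and no such ratio equals one at a target.

Fix smooth functions $\chi_T$ and $\chi_U$ with values in $[0,1]$, homogeneous of degree zero, as follows. The function $\chi_T$ equals one within distance $\tau/2$ of the targets and vanishes outside $T$. The function $\chi_U$ equals one on $U$ and vanishes within distance $\tau/2$ of the targets and of $\mathbf 1$.

### 4.2. *The Rules*

For a small $\delta>0$, put

$$
\sigma=\frac1{12k^2},\qquad b=10^{-6}\delta^2,\qquad\eta=\frac{b\sigma^2}2=\frac b{288k^4},
$$

$$
G_-=A-\delta B,\qquad G_+=A+\delta B+(\eta\chi_T-\delta\chi_U)A .
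$$

Let $H(u,v)=2uv/(u+v)$ be the harmonic mean. For $x\in(0,\infty)^n$, let $\bar x$ and $\Gamma(x)$ be the arithmetic and geometric means of all $n$ coordinates. For a small $s\in(0,\sigma]$ and $r=1-s$, the rules are

$$
\begin{aligned}
\text{readers:}\quad&\psi_j(x)=rx_a+s\bar x,\\
\text{analysts:}\quad&\psi_\pm(x)=\Gamma(x)^s\,G_\pm(x_0^r,x_1^r,x_2^r),\\
\text{editor:}\quad&\psi_e(x)=\Gamma(x)^s\,H(x_+^r,x_-^r),\\
\text{archivist:}\quad&\psi_a(x)=(1-s-s^2)x_a+sx_e+s^2\bar x .
\end{aligned}\tag{1}
$$

We first choose $\delta$ small, given $k$ and $\varepsilon$, and then choose $s$ small, given $\delta$. Neither choice depends on the environment. Write $P_\pm(x)=G_\pm(x_0^r,x_1^r,x_2^r)^{1/r}$.

LEMMA 2: *For such $\delta$ and $s$, the rules* (1) *form a society on the complete network. The curvatures of agents $e$, $-$, and $+$ lie in $[-1,0]$, $[0,1]$, and $[0,1+\varepsilon]$, respectively. Moreover:*

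(a) *$0.99A\le P_\pm\le1.01A$ everywhere.*

(b) *On $F$, $P_+\le P_-\le A$.*

(c) *On $T$, $P_++P_-\le2(1+\eta)A$ and $P_+\ge(1+\delta/4)P_-$.*

(d) *On $U$, $P_++P_-\le2(1-\delta/4)A$.*

(e) *$P_\pm(x)\ge(x_0x_1x_2)^{1/3}$ everywhere, and $P_\pm(x)\ge e^\delta(x_0x_1x_2)^{1/3}$ outside $F$.*

### 4.3. *The Role of Normalization*

An informal calculation with $s\approx0$ explains the design. Suppose first that almost all probability lies on states about which the scouts agree. Relative to the scouts' average, the two analysts multiply a rare state with a target pattern by $1+\delta+\eta$ and by $1-\delta$. The editor therefore multiplies it by about $1+\eta/2-\delta^2<1$. Such a state loses ground.

Suppose instead that almost all probability lies on states with target patterns. The analysts' normalizing constants are then $1+\delta+\eta$ and $1-\delta$. The editor multiplies a rare state about which the scouts agree by

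$$
H\left(\frac1{1+\delta+\eta},\frac1{1-\delta}\right)=\frac2{2+\eta}<1 .
$$

Now the uncontroversial state loses ground, even if it is true.

The number of states enters through the size of $\beta_1$. For a state to keep a target pattern as signals arrive, scout 1 must sometimes assign it almost $k$ times the probability that scout 0 does. This is impossible when scout 0's belief on it is near $1/(k-1)$ or higher. But if the truth is unlikely and there are at most $k-1$ false states, one of them has that much probability.

## APPENDIX A: PROOFS

The proof of part (a) adapts two earlier devices: the centrality-weighted sum of log beliefs used by Jadbabaie et al. (2012), and the martingale property of reciprocal beliefs used by MTJ. The proof of part (b) uses a linear combination of log frequencies, as is common in population dynamics (Hofbauer and Sigmund (1998)).

NOTATION: All probabilities are conditional on the realized state $\theta$, and $\mathbb E_t$ also conditions on the signals up to time $t$. Let $p_i=\ell_i^\theta$. For beliefs $\mu$ and $\mu'$, define

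$$
L(\mu)=-\log\mu(\theta),\qquad
\Lambda(\mu,\mu')=\log\left(\frac1{2\mu(\theta)}+\frac1{2\mu'(\theta)}\right),\qquad
h(\mu,\mu')=1-\sum_q\sqrt{\mu(q)\mu'(q)} .
$$

Thus $h=\frac12\sum(\sqrt\mu-\sqrt{\mu'})^2\in[0,1]$ is the squared Hellinger distance, which we also apply to signal distributions. It is jointly convex and subadditive over product measures, and $\sqrt h$ is a metric. Relative entropy satisfies $D(\cdot\|\cdot)\ge2h$ and Pinsker's inequality $D(\cdot\|\cdot)\ge2\,\mathrm{TV}^2$. The AM–GM inequality and $-\log u\ge1-u$ give

$$
\Lambda(\mu,\mu')\ge\tfrac12\big(L(\mu)+L(\mu')\big)\ge h(\mu,\mu').\tag{2}
$$

Given the history at $t$, the variables $M_i=m_{it}(\omega_{i,t+1})/p_i(\omega_{i,t+1})$ are independent with mean one, and $\mu_{i,t+1}(\theta)=\zeta_{it}(\theta)/M_i$. With $K_{it}=D(p_i\|m_{it})$,

$$
\mathbb E_tL(\mu_{i,t+1})=L(\zeta_{it})-K_{it},\qquad K_{it}=\mathbb E_t[M_i-1-\log M_i].\tag{3}
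$$

### *Proof of Lemma 1*

Let $\varphi(u,v,w)=\max\{u,\frac32v,w/k\}-\frac32v$ and

$$
B^\circ(x)=\sum_{j=1}^2\left[\frac{1+2\beta_j}{6\beta_j-9}\,\varphi(x_j,x_0,x_{3-j})+\frac{1+2\alpha_j}{6-9\alpha_j}\,\varphi(x_0,x_j,x_{3-j})\right].
$$

The coefficients are positive, so $B^\circ$ is nonnegative, homogeneous of degree one, and submodular. At $\mathbf 1$ and at each target, every maximum is attained by a unique argument, so $B^\circ$ is linear nearby. It vanishes near $\mathbf 1$. At a target, the $j$th summand equals $(1+2x_j)/6$, so $B^\circ=A$.

Let $\xi_0,\xi_1,\xi_2$ be independent with mean one and a smooth density supported in a short interval around one. Set $B(x)=\mathbb E\,B^\circ(\xi_0x_0,\xi_1x_1,\xi_2x_2)$. This preserves nonnegativity, homogeneity, and submodularity. By local linearity, it also preserves the values near $\mathbf 1$ and near the targets.

A change of variables shows that $B$ is smooth in the positive coordinates. Near a nonzero boundary point, the coordinates that vanish there never attain a maximum, so they enter only linearly. Hence $B$ is smooth on $[0,\infty)^3\setminus\{0\}$, and submodularity gives the sign of its cross-partials. *Q.E.D.*

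### *Proof of Lemma 2*

The functions $B$, $\chi_TA$, and $\chi_UA$ are smooth on the closed simplex, and $\eta\le\delta$. By homogeneity, the following estimates hold uniformly:

$$
G_\pm/A=1+O(\delta),\qquad\partial_jG_\pm=\tfrac13+O(\delta),\qquad G_\pm\,\partial_{jl}G_\pm=O(\delta).
$$

So for small $\delta$, every function in (1) is strictly increasing in all $n$ arguments. Each is smooth and homogeneous of degree one.

The curvature of a function $G$ equals $1-G\,\partial_{jl}G/(\partial_jG\,\partial_lG)$. This is $1+O(\delta)$ for $G_\pm$, at most one for $G_-$ by Lemma 1, and $-1$ for $H$. Now consider $\Gamma(x)^sG(x^r)$, and let $\epsilon_j$ be the elasticities of $G$ at $x^r$. If $j$ and $l$ are both arguments of $G$, its curvature is that of $G$ at $x^r$ multiplied by

$$
\frac{r\epsilon_j}{r\epsilon_j+s/n}\cdot\frac{r\epsilon_l}{r\epsilon_l+s/n}\in(0,1).
$$

For all other pairs it is zero. This proves the curvature bounds.

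As $s\to0$, $P_\pm/G_\pm\to1$ uniformly, by continuity on the closed simplex. This gives (a). On $T$, we have $G_++G_-\le(2+\eta)A$ and, by (G3), $G_+-G_-\ge\delta A/2\ge\delta G_-/2$. On $U$, we have $G_++G_-=(2-\delta)A$. Uniform convergence gives (c) and (d).

If $x\in F$, then $x^r\in F$, where $G_+\le G_-=A$. Hence $P_+(x)\le P_-(x)=A(x^r)^{1/r}\le A(x)$, which is (b).

If $d(x,\mathbf 1)\le\tau/2$, both $P_+$ and $P_-$ equal this power mean, which is at least the geometric mean. Elsewhere, the ratio of $A$ to the geometric mean is bounded below by a constant greater than one that depends only on $\tau$. Taking $\delta$ and then $s$ small gives (e). *Q.E.D.*

### *Proof of Theorem 1(a)*

We begin with the counting step. Call $x\in(0,1]^3$ *heavy* if $\max_jx_j\ge1/(2k)$. Call it *good* if it is heavy and in $U$, and *bad* if it is in $T$ or is not heavy. Every remaining vector is heavy and in $F$.

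LEMMA A.1: *Let $X=(X_0,X_1,X_2)$ have independent coordinates in $(0,1]$, each with mean at least $1/(k-\frac34)$. Then $\mathbb P(X\text{ is bad})\le24k^3\,\mathbb P(X\text{ is good})$.*

PROOF: We use the standard device of resampling one coordinate at a time. Let $X'$ be an independent copy of $X$, and let $E$ be the event that $X_0'\ge1/(k-\frac12)$ and $X_1'\ge1/(2k)$. Since $\mathbb P(X_j\ge c)\ge\mathbb EX_j-c$,

$$
\mathbb P(E)\ge\frac1{4k^2}\cdot\frac1{2k}.
$$

On $E$, we have $X_1'/X_0'\in[\frac1{2k},k-\frac12]$, so $X'\notin T$ by (G2).

Suppose that $X$ is bad and $E$ occurs. Consider the three vectors

$$
(X_0',X_1,X_2),\qquad(X_0',X_1',X_2),\qquad(X_0',X_1',X_2').
$$

All are heavy. The first is not in $F$, by (G1): either $X\in T$, or $X$ is not heavy and $X_0'>2X_1$. Take the earliest of the three that is not in $T$. Either it is the first, or it differs in at most one coordinate from a point of $T$. In both cases it is not in $F$, so it is good.

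Each of the three vectors has the law of $X$. Hence $\mathbb P(X\text{ is bad})\,\mathbb P(E)\le3\,\mathbb P(X\text{ is good})$. *Q.E.D.*

For a belief profile $\mu$, define

$$
Z_\pm=\sum_qP_\pm(x(q)),\qquad\rho_\pm(q)=\frac{P_\pm(x(q))}{Z_\pm},$$

$$
R(\mu)=r\Big[\Lambda(\rho_+,\rho_-)-\frac13\sum_{j=0}^2L(\mu_j)\Big]-\frac{h(\rho_+,\rho_-)}{600}.
$$

The first term of $R$ measures the harm that the analysts do to the truth. The second is a credit for their disagreement. The next lemma is the only step that uses the bound on $|\Theta|$.

LEMMA A.2: *If $2\le|\Theta|\le k$, then $\mathbb E_tR(\mu_{t+1})\le\frac14(K_{0t}+K_{1t}+K_{2t})$.*

PROOF: We first bound $R$ at an arbitrary profile. Let $\pi(q)=A(x(q))$, which is a probability vector. Let $\pi_F,\pi_T,\pi_U$ be its total mass on the states whose patterns lie in $F,T,U$. Parts (b)–(e) of Lemma 2 give

$$
\Lambda(\rho_+,\rho_-)-\frac13\sum_jL(\mu_j)
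\le\log\frac{Z_++Z_-}2-\delta\,\mathbb I_{\{x(\theta)\notin F\}}
\le\eta\pi_T-\frac\delta4\pi_U-\delta\,\mathbb I_{\{x(\theta)\notin F\}} .
$$

Put $u(q)=\sqrt{\rho_+(q)/\rho_-(q)}$. If $x(q)\in T$ and $x(q')\in F$, parts (a)–(c) give

$$
u(q)-u(q')\ge0.99\big(\sqrt{1+\delta/4}-1\big)\ge\delta/10 .
$$

Thus $|u-1|\ge\delta/20$ throughout at least one of these two sets of states. Since $\rho_-\ge0.98\pi$,

$$
h(\rho_+,\rho_-)=\tfrac12\sum_q\rho_-(q)(u(q)-1)^2\ge10^{-3}\delta^2\pi_T\pi_F .
$$

Combining the two estimates,

$$
R\le\eta\pi_T-b\big(\pi_T\pi_F+\pi_U+\mathbb I_{\{x(\theta)\notin F\}}\big).\tag{4}
$$

In particular, $R\le\eta$ always. Moreover, $R\le0$ whenever $x(\theta)\notin F$ or $\pi_F\ge\eta/b=\sigma^2/2$. We now apply these bounds at time $t+1$.

*Case 1: $\mu_{at}(\theta)\ge\sigma$.* Then $\zeta_{0t}(\theta)\ge\sigma/2$. If $M_0\le2$, it follows that $\pi(\theta)\ge\sigma/12$. So either $x(\theta)\notin F$ or $\pi_F\ge\sigma/12\ge\sigma^2/2$, and $R\le0$. By (3), the event $M_0>2$ has conditional probability at most $K_{0t}/(1-\log2)\le4K_{0t}$. Therefore $\mathbb E_tR\le4\eta K_{0t}\le K_{0t}/4$.

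*Case 2: $\mathrm{TV}(p_j,m_{jt})>\sigma$ for some scout $j$.* Pinsker's inequality gives $K_{jt}/4\ge\sigma^2/2\ge\eta\ge R$.

*Case 3: neither holds.* There are at most $k-1$ false states, so one of them, say $q$, has $\mu_{at}(q)\ge1/(k-1)-\sigma$. Let $X$ be its pattern at $t+1$. The coordinates of $X$ are conditionally independent. If scout $j$'s signal had distribution $m_{jt}$, the mean of $X_j$ would be $\zeta_{jt}(q)\ge\mu_{at}(q)-s$. Under its actual distribution, therefore,

$$
\mathbb E_tX_j\ge\frac1{k-1}-3\sigma=\frac1{k-1}-\frac1{4k^2}\ge\frac1{k-\frac34}.
$$

If $X$ is good, then $\pi_U\ge1/(6k)$, and (4) gives $R\le-b/(12k)$. If $X$ is neither good nor bad, then $\pi_F\ge1/(6k)$ and $R\le0$. By Lemma A.1,

$$
\mathbb E_tR\le\Big(24k^3\eta-\frac b{12k}\Big)\mathbb P_t(X\text{ is good})=0 .
$$

*Q.E.D.*

The analysts receive signals before the editor hears from them. The next lemma shows that these signals cannot destroy the credit claimed in $R$.

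LEMMA A.3: *For every $t$, with $\rho_\pm$ computed from $\mu_t$ and $\bar L=\frac1n\sum_iL(\mu_{it})$,*

$$
\mathbb E_t\Big[\big(\Lambda-\tfrac14h\big)(\mu_{+,t+1},\mu_{-,t+1})\Big]\le s\bar L+r\Lambda(\rho_+,\rho_-)-\frac{h(\rho_+,\rho_-)}{600}.
$$

PROOF: Omit the index $t$, and write $\mu_\pm'$ for $\mu_{\pm,t+1}$. Let $\gamma(q)=\Gamma(\mu(q))$, so that $\sum_q\gamma(q)\le1$. The analysts' interim beliefs are $\zeta_\pm=\gamma^s\rho_\pm^r/N_\pm$, where the normalizing constants satisfy $N_\pm\le1$ by Hölder's inequality. Put

$$
u_\pm=2^{-s}\left(\frac{1/\rho_\pm(\theta)}{1/\rho_+(\theta)+1/\rho_-(\theta)}\right)^r,\qquad Q=u_+N_++u_-N_- .
$$

Then $Q\le u_++u_-\le1$, and $u_\pm\le0.6$ by Lemma 2(a). Direct substitution gives

$$
\Lambda(\zeta_+,\zeta_-)=s\bar L+r\Lambda(\rho_+,\rho_-)+\log Q .
$$

With $w_\pm=u_\pm N_\pm/Q$, Jensen's inequality gives

$$
J:=\Lambda(\zeta_+,\zeta_-)-\mathbb E\Lambda(\mu_+',\mu_-')=-\mathbb E\log(w_+M_++w_-M_-)\ge0 .
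$$

Since $\log Q\le Q-1$, it suffices to prove

$$
h(\rho_+,\rho_-)\le600\Big[1-Q+J+\tfrac14\mathbb Eh(\mu_+',\mu_-')\Big].\tag{5}
$$

This is immediate if $Q\le0.9$. So assume $Q>0.9$. Then $u_\pm N_\pm\ge0.3$, whence $u_\pm\ge0.3$, $w_\pm\ge0.3$, and $N_\pm\ge1/2$. Also,

$$
1-Q\ge0.3\big[(1-N_+)+(1-N_-)\big].
$$

Because $\sum\gamma\le1$,

$$
2(1-N_\pm)\ge-\log N_\pm=s\sum_q\zeta_\pm(q)\log\frac{\zeta_\pm(q)}{\gamma(q)}+rD(\zeta_\pm\|\rho_\pm)\ge h(\zeta_\pm,\rho_\pm).
$$

The triangle inequality for $\sqrt h$ now yields

$$
h(\rho_+,\rho_-)\le20(1-Q)+3h(\zeta_+,\zeta_-).\tag{6}
$$

Next, apply Jensen's inequality to $M_-$ alone, using independence:

$$
J\ge D(p_+\|w_+m_++w_-p_+)\ge2h(p_+,w_+m_++w_-p_+)\ge\tfrac12w_+^2\,h(p_+,m_+).
$$

The last step uses $|\sqrt{wm+(1-w)p}-\sqrt p|\ge\frac w2|\sqrt m-\sqrt p|$. The same bound holds for analyst $-$, so $h(p_\pm,m_\pm)\le25J$. For the product measures $p=p_+\otimes p_-$ and $m=m_+\otimes m_-$, we obtain $h(p,m)\le50J$.

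Under $m$, the posteriors $\mu_\pm'$ have means $\zeta_\pm$. Convexity of $h$ and the pointwise bound $m\le2p+2(\sqrt m-\sqrt p)^2$ give

$$
h(\zeta_+,\zeta_-)\le\mathbb E^{m}h(\mu_+',\mu_-')\le2\,\mathbb Eh(\mu_+',\mu_-')+4h(p,m)\le2\,\mathbb Eh(\mu_+',\mu_-')+200J .
$$

Together with (6), this proves (5). *Q.E.D.*

We now construct a supermartingale. Merge the two analysts into a single index $*$, and define

$$
V_{it}=L(\zeta_{it})\quad(i\ne *),\qquad V_{*t}=\mathbb E_t\Big[\big(\Lambda-\tfrac14h\big)(\mu_{+,t+1},\mu_{-,t+1})\Big].
$$

These are nonnegative by (2). At the profile $\mu=\mu_{t+1}$, write

$$
L_i=L(\mu_i),\qquad L_*=\Lambda(\mu_+,\mu_-),\qquad\tilde L=\frac1n\Big(2L_*+\sum_{i\ne*}L_i\Big),\qquad\Delta(\mu)=1-\sum_q\Gamma(\mu(q)).
$$

By (2), $\tilde L$ is at least the average of the $n$ numbers $L(\mu_i)$. The continuous function $\Delta$ is nonnegative, and it vanishes exactly when all agents hold the same belief. We claim that

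$$
\begin{aligned}
V_{a,t+1}&\le(1-s-s^2)L_a+sL_e+s^2\tilde L,\\
V_{j,t+1}&\le rL_a+s\tilde L\qquad\text{for each reader }j,\\
V_{*,t+1}&\le\tfrac r3(L_0+L_1+L_2)+s\tilde L+R(\mu),\\
V_{e,t+1}&\le rL_*+s\tilde L-rh(\mu_+,\mu_-)-s\Delta(\mu).
\end{aligned}\tag{7}
$$

The first two lines follow from Jensen's inequality, and the third from Lemma A.3. For the fourth, concavity of $u\mapsto u^r$ gives $H(\mu_+(\theta)^r,\mu_-(\theta)^r)\ge e^{-rL_*}$. In addition, $H(u,v)\le\sqrt{uv}$ and Hölder's inequality bound the editor's normalizing constant by $(1-\Delta(\mu))^s(1-h(\mu_+,\mu_-))^r$.

After expanding $\tilde L$, the coefficients of the $L_i$ in (7) form a strictly positive stochastic matrix of order $n-1$. Let $v$ be its stationary distribution, and put $\Sigma=s^2v_a+s(1-v_a)$. The stationarity equations include

$$
v_e=sv_a+\Sigma/n,\qquad v_*=rv_e+2\Sigma/n,\qquad v_j=rv_*/3+\Sigma/n\quad(j=0,1,2).
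$$

Hence $v_*\le3v_e$. Since $r\ge3/4$, it follows that $rv_e\ge v_*/4$ and that $v_j\ge v_*/4$ for each scout.

Let $V_t=\sum_iv_iV_{it}$. Weighting (7) by $v$, and using (3) and then Lemma A.2, we find

$$
\begin{aligned}
\mathbb E_tV_{t+1}&\le V_t+v_*\Big[\mathbb E_tR(\mu_{t+1})-\frac14\sum_{j=0}^2K_{jt}\Big]-sv_e\,\mathbb E_t\Delta(\mu_{t+1})\\
&\le V_t-sv_e\,\mathbb E_t\Delta(\mu_{t+1}).
\end{aligned}
$$

So $V_t$ is a nonnegative supermartingale and $\sum_t\mathbb E\Delta(\mu_{t+1})<\infty$. Almost surely, therefore, $\zeta_{at}(\theta)$ is bounded away from zero and $\mathbb E_t\Delta(\mu_{t+1})\to0$.

On such a path, let $(\zeta_i^\infty)$ be any limit point of the interim profiles. Bayesian updating is continuous on the closed simplex, and every signal profile has positive probability. Hence the posteriors obtained from $(\zeta_i^\infty)$ agree across agents for *every* signal profile.

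Each agent's posterior thus equals another agent's, so it does not depend on her own signal. It must then equal her interim belief, which is an average of her possible posteriors. Consequently, all the $\zeta_i^\infty$ coincide, and each agent's signal distribution is the same in all states in their common support. Collective informativeness makes this support a single state. That state is $\theta$, because $\zeta_a^\infty(\theta)>0$.

Every limit point is therefore the profile of point masses on $\theta$. Hence $\zeta_{it}(\theta)\to1$ and $\mu_{it}(\theta)\to1$ for all $i$. *Q.E.D.*

### *Proof of Theorem 1(b)*

Fix a state $\theta$. Divide the other states into nonempty classes $1,\dots,k$ whose sizes differ by at most one, and regard $\theta$ as a class by itself. Let $S=\{0,1,\dots,k\}$.

In the *reference structure*, every agent other than scouts 1 and 2 has a uniform signal in every state. Scout $j\in\{1,2\}$ has

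$$
\ell_j^\theta(0)=s^2,\qquad\ell_j^\theta(\omega)=\frac{1-s^2}k\quad(\omega\ne0),
$$

and, for $q$ in class $g\in\{1,\dots,k\}$,

$$
\ell_j^q(0)=2s^2,\qquad\ell_j^q(g)=\frac{(1-2s^2)\beta_j}k,\qquad\ell_j^q(\omega)=\frac{(1-2s^2)\alpha_j}k\quad(\omega\ne0,g).
$$

Call a signal structure *admissible* if each of its log probabilities differs from the reference value by less than $s^2$.

We first describe one passage from the archivist to the editor in the limit $s\to0$. Let $\lambda_j^\theta\equiv1$. For $g\in\{1,\dots,k\}$, let $\lambda_j^g(\omega)$ equal $2$ if $\omega=0$, $\beta_j$ if $\omega=g$, and $\alpha_j$ otherwise. Given a probability vector $z$ on the $k+1$ classes and signals $\omega=(\omega_1,\omega_2)$, put $\bar\lambda_j=\sum_gz(g)\lambda_j^g$. For each class $g$, including $\theta$, define

$$
x(g)=\left(1,\frac{\lambda_1^g(\omega_1)}{\bar\lambda_1(\omega_1)},\frac{\lambda_2^g(\omega_2)}{\bar\lambda_2(\omega_2)}\right),\qquad
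y(g)=\frac1{\hat Z_e}H\left(\frac{G_+(x(g))}{\hat Z_+},\frac{G_-(x(g))}{\hat Z_-}\right).
$$

Here $\hat Z_\pm=\sum_gz(g)G_\pm(x(g))$, and $\hat Z_e$ is chosen so that $\sum_gz(g)y(g)=1$. All these quantities are continuous in $z$ on the closed simplex. With $A_g=A(x(g))$, we have

$$
\sum_gz(g)A_g=1,\qquad y(g)=A_g\big(1+O(\delta)\big).\tag{8}
$$

Finally, let

$$
w(z,\omega)=1+y(\theta)-\frac2k\sum_{g=1}^ky(g),
$$

and let $\bar w(z)$ be its average over $\omega\in\{1,\dots,k\}^2$.

LEMMA A.4: *For sufficiently small $\delta$, there are $c>0$ and $z_*>0$ such that $\bar w(z)\le-3c$ whenever $z(\theta)\le z_*$.*

PROOF: By compactness, it suffices to show that $\bar w(z)<0$ when $z(\theta)=0$. In this proof, implicit constants do not depend on $\delta$. Let $\nu=\max_{1\le g\le k}|z(g)-1/k|$.

For nonzero signals, $\frac1k\sum_{g=1}^k\lambda_j^g=1$, so $\frac1k\sum_{g=1}^kA_g=A_\theta$. Also, $\bar\lambda_j(g)=1+(\beta_j-\alpha_j)(z(g)-1/k)$. The average $\bar A_\theta$ of $A_\theta$ over these signals therefore satisfies

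$$
\bar A_\theta-1=\frac1{3k}\sum_{j=1}^2\sum_{g=1}^k\frac{(\bar\lambda_j(g)-1)^2}{\bar\lambda_j(g)}\ge\frac{\nu^2}{3k^2}.\tag{9}
$$

At $\nu=0$, the vectors $x(1),\dots,x(k)$ are targets and $x(\theta)=\mathbf 1$. Choose $\nu_0>0$, independently of $\delta$, so that they stay within distance $\tau/2$ of these points when $\nu\le\nu_0$. If $\nu\ge\nu_0$, then (8) and (9) give $\bar w=1-\bar A_\theta+O(\delta)<0$ for small $\delta$.

Suppose $\nu\le\nu_0$. For $g\in\{1,\dots,k\}$, we have $\chi_T=1$, $\chi_U=0$, and $B=A_g(1+O(\nu))$ at $x(g)$. Hence $\hat Z_++\hat Z_-=2+\eta$, and

$$
\frac{G_\pm(x(g))}{\hat Z_\pm}=A_g\big(1+f_\pm(g)\big),\qquad f_\pm(g)=O(\delta\nu),\qquad\sum_{g=1}^kz(g)A_gf_\pm(g)=0 .
$$

Expanding $H$ around $(1,1)$ gives $\hat Z_e=1+O(\delta^2\nu^2)$ and $y(g)-A_g=O(\delta\nu)$. Since $\sum_{g=1}^kz(g)(y(g)-A_g)=0$,

$$
\frac1k\sum_{g=1}^k\big(y(g)-A_g\big)=\sum_{g=1}^k\Big(\frac1k-z(g)\Big)\big(y(g)-A_g\big)=O(\delta\nu^2).
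$$

For the true state, $G_\pm(x(\theta))=A_\theta$, so $y(\theta)=2A_\theta/((2+\eta)\hat Z_e)$. Combining these estimates with (9),

$$
\bar w=1-\bar A_\theta-\frac\eta{2+\eta}\bar A_\theta+O(\delta\nu^2)\le-\frac\eta3-\frac{\nu^2}{3k^2}+O(\delta\nu^2).
$$

This is negative for small $\delta$. *Q.E.D.*

From now on, $\delta$ is fixed. Implicit constants do not depend on $s$, $t$, $|\Theta|$, the signal history, or the admissible structure. Let $z_t(g)$ be the total probability that $\mu_{at}$ assigns to class $g$.

LEMMA A.5: *For sufficiently small $s$, under every admissible structure, the ratios $\mu_{it}(q)/\mu_{at}(q)$ are uniformly bounded above and away from zero. Moreover, $z_{t+1}(g)/z_t(g)=1+O(s)$, and*

$$
\log\frac{z_{t+4}(g)}{z_{t+3}(g)}=s\big(y(g)-1\big)+O(s^2),\tag{10}
$$

*where $y$ is evaluated at $z_t$ and the signals $\omega_{t+1}=(\omega_{1,t+1},\omega_{2,t+1})$.*

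PROOF: For small $s$, a Bayesian update multiplies any belief of scout 1 or 2 by a factor in $[1/(5k^2),5k^2]$. For every other agent, the factor is $1+O(s^2)$.

Let $C_0=1+\log(5k^2)$. We show by induction that $|\log(\mu_{it}(q)/\mu_{at}(q))|$ is at most $C_0$ for readers, $3C_0$ for analysts, and $7C_0$ for the editor. This holds at $t=0$. If it holds at $t$, then

$$
\frac{\mu_{a,t+1}(q)}{\mu_{at}(q)}=1+s\left(\frac{\mu_{et}(q)}{\mu_{at}(q)}-1\right)+O(s^2)=1+O(s),\tag{11}
$$

and each reader has $\zeta_{jt}(q)=\mu_{at}(q)(1+O(s))$. Each of $G_+$, $G_-$, and $H$ lies between its smallest and largest arguments. Normalization at most doubles a uniform bound on log ratios to a probability vector. The three bounds at $t+1$ are thus $C_0-1+O(s)$, $2C_0+O(s)$, and $6C_0+O(s)$. This closes the induction for small $s$.

By homogeneity, we may divide all reports on $q$ by the archivist's belief on $q$. The resulting arguments lie in a fixed compact subset of the positive orthant. On that set, setting $s=0$ in the analysts' and editor's rules changes their values by a factor $1+O(s)$. Increasing functions that are homogeneous of degree one preserve relative errors of this order, as does normalization.

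Now follow a state $q$ in class $g$ for three periods, dividing all beliefs by $\mu_{at}(q)$. Up to factors $1+O(s)$, the scouts report $x(g)$ at $t+1$, the analysts report $G_\pm(x(g))/\hat Z_\pm$ at $t+2$, and the editor reports $y(g)$ at $t+3$. Apply (11) at time $t+3$, sum over the states in the class, and take logarithms. This gives (10). *Q.E.D.*

Define

$$
W_t=\log z_t(\theta)-\frac2k\sum_{g=1}^k\log z_t(g)\ \ge\ \log z_t(\theta),
$$

and write $w_t=w(z_t,\omega_{t+1})$. For $t\ge t_0$, Lemma A.5 gives

$$
W_t=W_{t_0}+s\sum_{u=t_0}^{t-1}w_u+O(s)+O(s^2)(t-t_0).\tag{12}
$$

The signal distributions under $\theta$ give $\mathbb E_uw_u=\bar w(z_u)+O(s^2)$.

The martingale $Y_t=\sum_{u=t_0}^{t-1}(w_u-\mathbb E_uw_u)$ has uniformly bounded increments. By the Azuma–Hoeffding inequality and a union bound over $t$, there are $C_1\ge1$ and $c_1>0$, independent of $s$ and of the environment, such that

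$$
\mathbb P_{t_0}\big(Y_t\le K+c(t-t_0)\text{ for all }t\ge t_0\big)\ge1-C_1e^{-c_1K}\qquad\text{for all }K\ge0 .
$$

Take $K=(\log z_*-1-W_{t_0})/s$, and suppose that it is nonnegative. On the displayed event, and for small $s$, induction on $t$ using (12) and Lemma A.4 gives

$$
\log z_t(\theta)\le W_t\le\log z_*-cs(t-t_0)\qquad\text{for all }t\ge t_0 .
$$

Indeed, the bound at earlier dates keeps $z_u(\theta)\le z_*$, where $\bar w\le-3c$. By the ratio bounds in Lemma A.5, every agent's belief on $\theta$ then converges to zero exponentially. Call this last event $\mathcal E$. Requiring also $s\le c_1$, we obtain

$$
\mathbb P_{t_0}(\mathcal E)\ge1-C_2e^{W_{t_0}},\qquad C_2=eC_1/z_* .\tag{13}
$$

If $K<0$, inequality (13) is trivial.

Each of the $k$ classes contains at least a fraction $1/(2k)$ of the false states. So whenever the archivist gives all false states equal probability and $z_t(\theta)\le1/2$, we have $e^{W_t}\le16k^2z_t(\theta)$. At $t_0=0$, inequality (13) therefore gives

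$$
\mathbb P(\mathcal E)\ge1-16k^2C_2/|\Theta| .
$$

It remains to show that $\mathbb P(\mathcal E)>0$ for every $|\Theta|\ge k+1$. In the reference structure, suppose that scouts 1 and 2 keep receiving signal $0$. Each agent then continues to give all false states equal probability. For $z(\theta)\le1/2$ and these signals,

$$
A_\theta=\frac13\left(1+\frac2{2-z(\theta)}\right)\le\frac79 ,
$$

so $y(\theta)\le0.9$ by (8), provided $\delta$ was chosen small. Since $z_0(\theta)\le1/3$, Lemma A.5 shows that $z_t(\theta)$ stays below $1/2$ and tends to zero along this path. Hence $C_2e^{W_{t_0}}<1/2$ at some finite $t_0$.

By continuity, the same inequality holds after the same finite history for all signal structures in a neighborhood of the reference structure. This history has positive probability, so (13) gives $\mathbb P(\mathcal E)>0$ for every admissible structure in that neighborhood. Collectively informative structures are open and dense, so the admissible ones in that neighborhood form the required nonempty open set. *Q.E.D.*
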